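# Exact Over-Relaxation Thresholds for the A-Proximal Point Algorithm with Nonlinear Kernels in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

This paper determines how far the $A$-proximal point algorithm can be over-relaxed in real Hilbert spaces when no cocoercivity is imposed on its resolvent. Over all nonexpansive, $r$-strongly monotone gradient kernels $A$ and all dimensions, the threshold for the relaxation parameter is (1) $1+\sqrt r$ for maximal monotone inclusions and (2) $1+2\sqrt r/(1+r)$ for convex minimization. (3) For $\eta$-subdifferentials, with $\eta$ $\tau$-Lipschitz and $A$ nonexpansive and $r$-strongly $\eta$-monotone, it is $1+r/\tau$. Below each threshold the residuals tend to zero whenever a solution exists, and the iterates converge linearly if the inverse mapping is Lipschitz continuous at $0$. Strictly between each threshold and $2$ there are periodic orbits in finite dimension. In cases (1) and (2) these orbits are attracting and occur for smooth, strongly monotone problems.

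## 1. Introduction

The proximal point algorithm of Rockafellar [1] can be relaxed with any parameter $a\in(0,2)$, as shown by Eckstein and Bertsekas [2]. Tao and Yuan [3] studied its linear rate when $M^{-1}$ is Lipschitz continuous at $0$. Verma [4] replaced the identity by a nonlinear kernel $A$, obtaining the scheme whose exact form is
$$Ax_{n+1}=(1-a)Ax_n+aG(Ax_n),\qquad G=A(A+\rho M)^{-1},\quad a\ge1. \tag{1.1}$$
Pan, Li, and Xu [5] carried it over to inclusions $0\in F(Ax)+M(x)$ with $(A,\eta)$-accretive mappings. Both papers take $A$ nonexpansive and strongly monotone (or strongly $\eta$-accretive). Both also impose a cocoercivity condition, which in a Hilbert space with $F=0$ reads
$$\langle z-z',Gz-Gz'\rangle\ge\gamma\|Gz-Gz'\|^2,\qquad \gamma>\tfrac12. \tag{1.2}$$
The monotonicity of the pair $(M,A)$, used recently by Le et al. [6], corresponds to $\gamma=1$. Condition (1.2) ties the kernel to the problem, and it can fail even for linear $A$ (Remark 3.5). We ask how much over-relaxation the assumptions on $A$ permit without it.

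For gradient kernels $A=\nabla h$ and $a=1$, scheme (1.1) is the Bregman proximal method, analyzed by Chen and Teboulle [7] and Eckstein [8]. The related anisotropic method of Laude and Patrinos [9] is treated with parameters in $(0,1]$. Bùi and Combettes [10] allow the range $(0,2)$ with nonlinear kernels, but they relax an additional projection step. If $M=\nabla f$, then (1.1) is a Bregman gradient method with kernel $h+\rho f$, for which Bauschke et al. [11] allow $a<1+\alpha$, where $\alpha$ is the symmetry coefficient of that kernel. This coefficient depends on $f$ and can be arbitrarily small for a fixed $A$.

We answer the question in Hilbert spaces with $F=0$. The worst-case thresholds are as follows, where $A$ is always nonexpansive.

| Kernel $A$ | Mapping $M$ | Threshold |
|---|---|---|
| $r$-strongly monotone gradient | maximal monotone | $1+\sqrt r$ |
| $r$-strongly monotone gradient | $\partial f$, $f$ convex | $1+2\sqrt r/(1+r)$ |
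| $r$-strongly $\eta$-monotone, $\eta$ $\tau$-Lipschitz | $\partial_\eta f$ | $1+r/\tau$ |

Thus the classical bound $2$ is lost as soon as $r<1$, and minimization then tolerates strictly more over-relaxation than monotone inclusions do. For $r=1/4$ the first two thresholds are $1.5$ and $1.8$. To our knowledge these thresholds have not been determined before.

Convergence in the first row follows from the Bregman distance argument of [7, 8]. The other two rows need an energy inequality involving two consecutive residuals. For sharpness we borrow from the work of Goujaud et al. [12] on the heavy-ball method the idea of realizing a cycle through the projection onto a polytope. A planar cycle settles the first row, and the remaining rows are settled by a cycle in high dimension.

## 2. Preliminaries

Let $X$ be a real Hilbert space and $M:X\to2^X$ a set-valued mapping, possibly with empty values. We consider the problem of finding $x\in X$ such that
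$$0\in M(x). \tag{2.1}$$

**Definition 2.1.** Let $r,\tau>0$, $A:X\to X$ and $\eta:X\times X\to X$.

(i) The pair $(A,\eta)$ is an *$(r,\tau)$-kernel* if, for all $x,y\in X$,
$$\|\eta(x,y)\|\le\tau\|x-y\|,\quad \|Ax-Ay\|\le\|x-y\|,\quad \langle Ax-Ay,\eta(x,y)\rangle\ge r\|x-y\|^2. \tag{2.2}$$

(ii) The mapping $A$ is a *gradient $r$-kernel* if (2.2) holds with $\eta(x,y)=x-y$ and $\tau=1$, and $A=\nabla h$ for some function $h$.

Conditions (2.2) are those placed on $A$ and $\eta$ in [5, Theorem 3.7]. They imply $r\le\tau$ and $\|Ax-Ay\|\ge(r/\tau)\|x-y\|$.

**Definition 2.2** (see [13]). The *$\eta$-subdifferential* of a proper function $f:X\to(-\infty,\infty]$ at $x\in\operatorname{dom}f$ is
$$\partial_\eta f(x)=\{v: f(y)\ge f(x)+\langle v,\eta(y,x)\rangle\ \text{ for all } y\in X\}.$$
It is empty outside $\operatorname{dom}f$. Its zeros are the minimizers of $f$, and for $\eta(x,y)=x-y$ it is the usual subdifferential $\partial f$.

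**Definition 2.3** (see [1]). The inverse $M^{-1}$ is *$u$-Lipschitz continuous at $0$* if there are $x^*\in M^{-1}(0)$ and $\delta>0$ such that $\|x-x^*\|\le u\|w\|$ whenever $w\in M(x)$ and $\|w\|\le\delta$.

The next lemma collects standard consequences of conjugate duality, the Baillon–Haddad theorem, and the surjectivity of maximal strongly monotone mappings.

**Lemma 2.4** (see [14]). *Let $A=\nabla h$ be a gradient $r$-kernel. Then $A$ is bijective and $A^{-1}=\nabla h^*$. The conjugate $h^*$ is $1$-strongly convex with $1/r$-Lipschitz gradient, and $A^{-1}-\frac{1+r}{2r}I$ is $\frac{1-r}{2r}$-Lipschitz. If $M$ is maximal monotone and $\rho>0$, then $(A+\rho M)^{-1}$ is single-valued and $1/r$-Lipschitz on $X$.*

**Lemma 2.5** (see [14]). *Let nonnegative sequences satisfy $\alpha_{n+1}\le(1+\gamma_n)\alpha_n-\beta_n+\delta_n$ for all large $n$, with $\sum\gamma_n<\infty$ and $\sum\delta_n<\infty$. Then $\{\alpha_n\}$ converges and $\sum\beta_n<\infty$.*

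## 3. The Algorithm below the Thresholds

In this section we prove convergence for the inexact algorithm with variable parameters. Neither (1.2) nor boundedness of the iterates is assumed.

**Lemma 3.1.** *Every $(r,\tau)$-kernel satisfies*
$$\|\eta(x,y)-\Lambda(Ax-Ay)\|\le\Lambda\sqrt{1-c^2}\,\|Ax-Ay\|\qquad(x,y\in X) \tag{3.1}$$
*with $\Lambda=\tau^2/r$ and $c=r/\tau$. Every gradient $r$-kernel satisfies (3.1) with $\Lambda=(1+r)/(2r)$ and $c=2\sqrt r/(1+r)$.*

*Proof.* Put $q=Ax-Ay$ and $\Lambda=\tau^2/r$. By (2.2),
$$\|\eta(x,y)-\Lambda q\|^2\le(\tau^2-2\Lambda r)\|x-y\|^2+\Lambda^2\|q\|^2\le(\Lambda^2-\tau^2)\|q\|^2,$$
which is the first claim. The second is the Lipschitz estimate for $A^{-1}-\frac{1+r}{2r}I$ in Lemma 2.4. □

**Algorithm 3.2** (see [4, 5]). Let the parameters satisfy
$$a_n\ge1,\quad a=\limsup_{n\to\infty}a_n<\infty,\quad 0\le b_n<1,\quad \sum b_n<\infty,\quad 0<\rho_n\uparrow\rho<\infty,$$
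where $\{\rho_n\}$ may be constant. Choose $x_0\in X$.

*Step 1.* Find $p_n$ such that the *residual* $v_n=Ax_n-Ap_n$ belongs to $\rho_nM(p_n)$.

*Step 2.* Choose $y_n$ with $\|y_n-Ap_n\|\le b_n\|y_n-Ax_n\|$, and define $x_{n+1}$ by
$$Ax_{n+1}=(1-a_n)Ax_n+a_ny_n.$$

For a gradient kernel and a maximal monotone $M$, Lemma 2.4 shows that these steps can always be carried out. In general, our statements concern any sequence satisfying them. The *exact algorithm* has $a_n=a$, $b_n=0$ and $\rho_n=\rho$.

Put $e_n=a_n(y_n-Ap_n)$ and $d_n=(a_n-1)v_n-e_n$. Since $\|y_n-Ap_n\|\le b_n(\|y_n-Ap_n\|+\|v_n\|)$, we have
$$Ax_{n+1}=Ap_n-d_n,\qquad \|e_n\|\le\frac{a_nb_n}{1-b_n}\|v_n\|. \tag{3.2}$$
Consequently, for every $t>a-1$,
$$\|d_n\|\le t\|v_n\|\quad\text{for all large } n. \tag{3.3}$$

**Theorem 3.3.** *Let $\{x_n\}$ be generated by Algorithm 3.2, and suppose that*

(i) *$(A,\eta)$ is an $(r,\tau)$-kernel satisfying (3.1) with constants $\Lambda>0$ and $0<c\le1$;*

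(ii) *$M=\partial_\eta f$, where $f$ is proper and has a minimizer $x^*$;*

(iii) *$a<1+c$.*

*Then $\sum\|v_n\|^2<\infty$. If $M^{-1}$ is $u$-Lipschitz continuous at $0$, then*
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\left(\frac{2\tau u+\Lambda\rho(a-1)^2}{2\tau u+\Lambda\rho c^2}\right)^{1/2}<1. \tag{3.4}$$
*In particular, these conclusions hold for every $(r,\tau)$-kernel under (ii) when $a<1+r/\tau$.*

*Proof.* Fix $t\in(a-1,c)$. By (3.2), the vector $q=Ap_n-Ap_{n+1}$ equals $v_{n+1}+d_n$. Definition 2.2 at $p_{n+1}$ and (3.1) give
$$\begin{aligned}
\rho_{n+1}\big(f(p_{n+1})-f(p_n)\big)&\le-\langle v_{n+1},\eta(p_n,p_{n+1})\rangle\\
&\le\Lambda\Big(-\langle v_{n+1},q\rangle+\sqrt{1-c^2}\,\|v_{n+1}\|\|q\|\Big)\\
&\le\frac\Lambda2\big(\|d_n\|^2-c^2\|v_{n+1}\|^2\big).
\end{aligned} \tag{3.5}$$
The last step uses
$$-2\langle v_{n+1},q\rangle=\|d_n\|^2-\|v_{n+1}\|^2-\|q\|^2,\qquad 2\sqrt{1-c^2}\,\|v_{n+1}\|\|q\|\le(1-c^2)\|v_{n+1}\|^2+\|q\|^2.$$

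Define
$$E_n=f(p_n)-f(x^*)+\frac{\Lambda t^2}{2\rho_n}\|v_n\|^2\ge0.$$
From (3.3), (3.5) and $\rho_n\le\rho_{n+1}$ we obtain, for large $n$,
$$E_{n+1}+\frac{\Lambda(c^2-t^2)}{2\rho_{n+1}}\|v_{n+1}\|^2\le E_n. \tag{3.6}$$
Since $\rho<\infty$, summation gives $\sum\|v_n\|^2<\infty$.

Now let $M^{-1}$ be $u$-Lipschitz continuous at $0$, so that $x^*$ is the only zero of $M$. For large $n$ we have $\|p_n-x^*\|\le u\|v_n\|/\rho_n$, and hence
$$f(p_n)-f(x^*)\le-\rho_n^{-1}\langle v_n,\eta(x^*,p_n)\rangle\le\tau u\rho_n^{-2}\|v_n\|^2.$$
Thus $E_n\le(2\tau u+\Lambda\rho_nt^2)\|v_n\|^2/(2\rho_n^2)$, and (3.6) yields
$$E_{n+1}\le\frac{2\tau u+\Lambda\rho_{n+1}t^2}{2\tau u+\Lambda\rho_{n+1}c^2}\,E_n.$$
Finally, $\|x_n-x^*\|\le(\tau/r+u/\rho_n)\|v_n\|=O(\sqrt{E_n})$. Letting $t\downarrow a-1$ proves (3.4). The last assertion follows from Lemma 3.1. □

**Theorem 3.4.** *Let $A$ be a gradient $r$-kernel, let $M$ be maximal monotone with a zero, and let $\{x_n\}$ be generated by Algorithm 3.2. Suppose that one of the following conditions holds:*

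(i) *$a<1+\sqrt r$;*

(ii) *$M=\partial f$ with $f$ proper, lower semicontinuous and convex, and $a<1+2\sqrt r/(1+r)$.*

*Then $\sum\|v_n\|^2<\infty$, the sequence $\{x_n\}$ is bounded, and its weak cluster points solve (2.1). It converges if $\dim X<\infty$. It converges linearly, in the sense that $\limsup\|x_n-x^*\|^{1/n}<1$, if $M^{-1}$ is Lipschitz continuous at $0$. In case (ii) we always have $f(p_n)-\min f=o(1/n)$.*

*Proof.* Fix a zero $x^*$ and $t>a-1$, with $t<\sqrt r$ in case (i) and $t<2\sqrt r/(1+r)$ in case (ii). Put
$$D(z)=h^*(z)-\langle z,x^*\rangle+h(x^*),\qquad D_n=D(Ax_n).$$
By Lemma 2.4, $\nabla D(Ap_n)=p_n-x^*$ and
$$\tfrac12\|z-Ax^*\|^2\le D(z)\le\tfrac1{2r}\|z-Ax^*\|^2. \tag{3.7}$$
The same lemma and (3.2) give
$$\begin{aligned}
D_n&\ge D(Ap_n)+\langle v_n,p_n-x^*\rangle+\tfrac12\|v_n\|^2,\\
D_{n+1}&\le D(Ap_n)-\langle d_n,p_n-x^*\rangle+\tfrac1{2r}\|d_n\|^2.
\end{aligned}$$
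Moreover, $\|p_n-x^*\|\le\|Ax_n-Ax^*\|/r$ and $\|v_n\|\le(1+1/r)\|Ax_n-Ax^*\|$. By (3.2) and (3.7), therefore, $|\langle e_n,p_n-x^*\rangle|\le Cb_nD_n$ for a constant $C$. Subtracting and using (3.3), we find for large $n$ that
$$D_{n+1}\le(1+Cb_n)D_n-a_n\langle v_n,p_n-x^*\rangle-\frac{r-t^2}{2r}\|v_n\|^2. \tag{3.8}$$

The inner product in (3.8) is nonnegative by monotonicity. In case (i) we have $r-t^2>0$. In case (ii) the last term may have either sign, but it is summable by Lemma 3.1 and Theorem 3.3. In both cases Lemma 2.5 applies, so $\{D_n\}$ converges and
$$\sum\|v_n\|^2<\infty,\qquad \sum\langle v_n,p_n-x^*\rangle<\infty. \tag{3.9}$$

Hence $\{x_n\}$ is bounded, $x_n-p_n\to0$, and $M(p_n)\ni v_n/\rho_n\to0$. By maximal monotonicity, every weak cluster point is a zero. If $\dim X<\infty$, take such a point as $x^*$. A subsequence of the convergent sequence $\{D_n\}$ then tends to $0$, so $x_n\to x^*$.

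In case (ii), linear convergence under the Lipschitz condition is (3.4). Without that condition, (3.9) and $\rho_n(f(p_n)-\min f)\le\langle v_n,p_n-x^*\rangle$ give $\sum E_n<\infty$. Since $E_n$ is eventually nonincreasing, $E_n=o(1/n)$.

In case (i), the Lipschitz condition gives $\|Ax_n-Ax^*\|\le(1+u/\rho_n)\|v_n\|$ for large $n$. Then (3.7) and (3.8) imply
$$D_{n+1}\le\left(1+Cb_n-\frac{r-t^2}{(1+u/\rho_n)^2}\right)D_n,$$
which proves linear convergence. □

**Remark 3.5.** Condition (1.2) can fail under these hypotheses for every $r<1$. Let $A=\operatorname{diag}(1,r)$ and let $M$ be the normal cone mapping of the diagonal line in $\mathbb R^2$. Then $G$ is an oblique projection, so it is not even monotone. This persists when a small multiple of $I$ is added to $M$.

**Remark 3.6.** In both theorems at least one of $A$ and $M$ has a potential, and this cannot simply be dropped. On $\mathbb C=\mathbb R^2$, let $A=e^{i\alpha}$ with $\alpha=\arccos r>0$, and let $M=\kappa e^{-i\beta}$ with $\pi/2-\alpha<\beta<\pi/2$. Both are strongly monotone. For $\rho=1$ the exact algorithm multiplies $x_n$ by $1-aM/(A+M)$, whose modulus exceeds $1$ for small $\kappa>0$.

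## 4. The Algorithm above the Thresholds

We now construct periodic orbits of the exact algorithm. Throughout, $t=a-1\in(0,1)$ and $\rho=1$. Any other step size is obtained by rescaling $M$.

**Lemma 4.1.** *Let $0<r<1$ and $N\ge2$. Let $\xi_n,\nu_n,v_n\in\mathbb R^d$ be $N$-periodic sequences, and put $p_n=\xi_n+\nu_n$ and $w_n=\xi_n+r\nu_n$. Suppose that*
$$w_{n+1}+v_{n+1}=w_n-tv_n, \tag{4.1}$$
$$\langle\nu_n,\xi_n-\xi_m\rangle>0\qquad(m\not\equiv n\bmod N). \tag{4.2}$$
*Then there is a $C^\infty$ gradient $r$-kernel $A$ with $Ap_n=w_n$. If $M:\mathbb R^d\to\mathbb R^d$ is $C^1$ and strongly monotone with $M(p_n)=v_n$, then the exact algorithm has an attracting orbit of period $N$.*

*Proof.* Let $P_K$ be the projection onto $K=\operatorname{conv}\{\xi_n\}$. The mapping $A_0=rI+(1-r)P_K$ is nonexpansive and $r$-strongly monotone. It is the gradient of $\frac12\|x\|^2-\frac{1-r}2\operatorname{dist}(x,K)^2$.

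By (4.2), $P_Kx=\xi_n$ for all $x$ near $p_n$. Thus $p_0,\dots,p_{N-1}$ are distinct, and $A_0x=w_n+r(x-p_n)$ near $p_n$. Let $A$ be the convolution of $A_0$ with an even, smooth probability density of sufficiently small support. Then $A$ is a $C^\infty$ gradient $r$-kernel that agrees with $A_0$ near each $p_n$.

In the variable $z=Ax$, the algorithm iterates $T=(1+t)A(A+M)^{-1}-tI$. The points $z_n=w_n+v_n$ satisfy $(A+M)^{-1}z_n=p_n$, so they are distinct modulo $N$, and $Tz_n=z_{n+1}$ by (4.1). With $B=M'(p_n)$ we have $T'(z_n)=(rI-tB)(rI+B)^{-1}$. This matrix has norm less than $1$, because for $y\ne0$
$$\|ry+By\|^2-\|ry-tBy\|^2=2r(1+t)\langle By,y\rangle+(1-t^2)\|By\|^2>0.$$
Hence the orbit is attracting. □

**Theorem 4.2.** *If $1+\sqrt r<a<2$, there are a $C^\infty$ gradient $r$-kernel on $\mathbb R^2$ and a linear strongly monotone $M$ for which the exact algorithm has a nonconstant attracting periodic orbit.*

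*Proof.* Put $\sigma=\sqrt r<t$, and choose $\vartheta\in(0,1)$ with $\vartheta\frac{1-\sigma}{1+\sigma}>\frac{1-t}{1+t}$. In $\mathbb C$, let $\zeta=e^{2\pi i/N}$, $\phi=\vartheta\pi/N$, and
$$\xi_n=\zeta^n,\qquad \nu_n=\sigma^{-1}e^{-i\phi}\zeta^n,\qquad v_n=\frac{1-\zeta}{\zeta+t}\,w_n.$$
Then (4.1) holds. So does (4.2), since $\cos\phi>\cos(\phi+2\pi k/N)$ for $k\not\equiv0$. We have $v_n=\omega p_n$, where
$$\omega=\frac{1-\zeta}{\zeta+t}\cdot\frac{1+\sigma e^{-i\phi}}{1+\sigma^{-1}e^{-i\phi}},\qquad
\arg\omega=-\frac\pi2+\frac\pi N\left(\vartheta\frac{1-\sigma}{1+\sigma}-\frac{1-t}{1+t}\right)+O(N^{-2}).$$
For large $N$ we have $\operatorname{Re}\omega>0$, so $Mx=\omega x$ is strongly monotone. Apply Lemma 4.1. □

For minimization, each $v_n$ must also be a subgradient. When $t=c$ and $\|v_n\|$ is constant, equality in (3.5) forces $v_{n+1}+tv_n$ to be orthogonal to $v_n$. This suggests using a new coordinate direction at each step.

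**Lemma 4.3.** *Let $0<r<1$ and $2\sqrt r/(1+r)<t<1$. For all large $N$ there are $N$-periodic sequences $\xi_n,\nu_n,v_n\in\mathbb R^N$ satisfying (4.1), (4.2), and*
$$\langle v_n,p_n-p_m\rangle>0\qquad(m\not\equiv n\bmod N). \tag{4.3}$$

*Proof. Step 1: the constants.* Put $\sigma=\sqrt r$. For $\theta\in[1-t,1)$ define
$$\beta=\frac\theta{1-\sigma},\qquad \Delta=\frac{1-\theta}2-\frac{\sigma\beta^2}{1-t}.$$
At $\theta=1-t$ we have
$$\Delta=\frac{t(1+\sigma^2)-2\sigma}{2(1-\sigma)^2}>0.$$
Fix $\theta\in(1-t,1)$ with $\Delta>0$. Then fix $\lambda\in(t,1)$ so close to $1$ that
$$3\sigma\beta^2(1-\lambda)<\frac\Delta2,\qquad \Gamma:=\frac\theta{1-t}-(1-\theta)-\frac{\theta(1+t)}{1+t\lambda}>0. \tag{4.4}$$
This is possible because $\Gamma\to\theta/(1-t)-1>0$ as $\lambda\to1$.

*Step 2: the sequences.* Let $\epsilon_n$ be the $n$th coordinate vector of $\mathbb R^N$ minus $N^{-1}(1,\dots,1)$, with indices modulo $N$. Then $\sum_{n=0}^{N-1}\epsilon_n=0$ and $\langle\epsilon_n,\epsilon_m\rangle=\delta_{nm}-1/N$.

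For $|\mu|<1$ put $S_\mu(j)=(1-\mu^j)/(1-\mu^N)$, and put $S_1(j)=j/N$. Define
$$o_n^\mu=-\sum_{j=0}^{N-1}S_\mu(j)\,\epsilon_{n-j}\qquad(-1<\mu\le1).$$
This vector is continuous in $\mu$, and equals $\sum_{j\ge0}\mu^j\epsilon_{n-j}$ when $|\mu|<1$. Hence $o_n^\mu=\mu o_{n-1}^\mu+\epsilon_n$. Set
$$w_n=-o_n^1,\qquad g_n=-o_n^\lambda,\qquad v_n=o_n^{-t},\qquad s_n=g_n+v_n-w_n,$$
$$\xi_n=\frac{w_n-\sigma\beta s_n}{1+\sigma},\qquad \nu_n=\frac{w_n+\beta s_n}{\sigma(1+\sigma)}.$$
Then $\xi_n+r\nu_n=w_n$, and $p_n=\xi_n+\nu_n$ satisfies
$$\sigma p_n=(1-\theta)w_n+\theta g_n+\theta v_n. \tag{4.5}$$
Since $w_n-w_{n+1}=\epsilon_{n+1}=v_{n+1}+tv_n$, condition (4.1) holds.

*Step 3: inner products.* For linear combinations $U,V$ of these sequences, write $[U,V]_k=\langle U_0,V_0-V_k\rangle$. Invariance under the cyclic shift gives
$$\langle U_n,V_n-V_{n+k}\rangle=[U,V]_k,\qquad [U,V]_{-k}=[V,U]_k.$$
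It therefore suffices to prove that $[v,p]_k$, $[p,v]_k$, $[\nu,\xi]_k$ and $[\xi,\nu]_k$ are positive for $1\le k\le N/2$.

Let $|\mu|,|\mu'|<1$ and $0\le k<N$. Summing $\mu^i\mu'^j$ over $i,j\ge0$ with $j-i\equiv k$ shows that, up to a term independent of $k$,
$$\langle o_0^\mu,o_k^{\mu'}\rangle=\frac1{1-\mu\mu'}\left(\frac{\mu'^k}{1-\mu'^N}+\frac{\mu^{N-k}}{1-\mu^N}\right).$$
Consequently
$$[o^\mu,o^{\mu'}]_k=\frac{S_{\mu'}(k)+S_\mu(N-k)-1}{1-\mu\mu'}.$$
By continuity this also holds when exactly one of $\mu,\mu'$ equals $1$. In addition, $[w,w]_k=\frac12\|\epsilon_1+\dots+\epsilon_k\|^2=\frac k2(1-k/N)$.

Put $\ell_k=(1-\lambda^k)/(1-\lambda)$ and $m_k=(1-(-t)^k)/(1+t)$, so that
$$1-t\le m_k\le1\le\ell_k\le\min\{k,(1-\lambda)^{-1}\}. \tag{4.6}$$
From now on, $o(1)$ refers to $N\to\infty$, uniformly in $1\le k\le N/2$. Up to $o(1)$, the values of $[U,V]_k$ are as follows.

| | $V=w$ | $V=g$ | $V=v$ |
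|---|---|---|---|
| $U=w$ | $\frac k2\left(1-\frac kN\right)$ | $\ell_k-\frac{k/N}{1-\lambda}$ | $-m_k+\frac{k/N}{1+t}$ |
| $U=g$ | $\frac{k/N}{1-\lambda}$ | $\frac{\ell_k}{1+\lambda}$ | $-\frac{(1+t)m_k}{1+t\lambda}$ |
| $U=v$ | $-\frac{k/N}{1+t}$ | $-\frac{1-\lambda^k}{1+t\lambda}$ | $\frac{m_k}{1-t}$ |

*Step 4: proof of (4.3).* We have $1-\lambda^k\le1-t^k\le(1+t)m_k$. If $t^{N/2}\le1/2$, concavity of $k\mapsto1-t^k$ also gives $k/N\le1-t^k$. Hence (4.5) and the table imply
$$\min\{\sigma[v,p]_k,\ \sigma[p,v]_k\}\ge\Gamma m_k+o(1)\ge\Gamma(1-t)+o(1),$$
which is positive for large $N$.

*Step 5: proof of (4.2).* Up to a positive factor, $[\nu,\xi]_k$ and $[\xi,\nu]_k$ have the form $[U,V]_k$ with
$$U=(1-\alpha)w+\alpha(g+v),\qquad V=(1-\alpha')w+\alpha'(g+v),\qquad \{\alpha,\alpha'\}=\{\beta,-\sigma\beta\}.$$
Let $x=\ell_k/k$ and $y=m_k/k$, so that $0\le y\le x\le1$ by (4.6). The table gives
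$$k^{-1}[w,g+v]_k=x-y+o(1),\qquad k^{-1}[g+v,w]_k=o(1),$$
$$\left|k^{-1}[g+v,g+v]_k-\left(\frac x2-y+\frac y{1-t}\right)\right|\le3(1-\lambda)+o(1).$$
Put $Q=(1-\alpha)(1-\alpha')=1-\theta-\sigma\beta^2$. Since $\alpha\alpha'=-\sigma\beta^2$, expansion yields
$$\frac{[U,V]_k}k\ge\Phi(x,y)-\frac{Qk}{2N}-3\sigma\beta^2(1-\lambda)+o(1), \tag{4.7}$$
where
$$\Phi(x,y)=\frac Q2+\alpha'(x-y)-\sigma\beta^2\left(\frac y{1-t}-\frac x2\right).$$
The function $\Phi$ is affine. Since $\beta>1-t$, its values at the vertices of the triangle $0\le y\le x\le1$ satisfy
$$\Phi(0,0)=\frac Q2\ge\Delta,\qquad \Phi(1,0)\ge\frac{1-\theta}2-\sigma\beta\ge\Delta,\qquad \Phi(1,1)=\Delta.$$
Thus $\Phi\ge\Delta$ on the whole triangle.

If $k\le\sqrt N$, the first two terms on the right of (4.7) sum to at least $\Delta+o(1)$. If $\sqrt N<k\le N/2$, then $x,y=o(1)$ by (4.6), and these terms sum to at least $Q/4+o(1)\ge\Delta/2+o(1)$. In both cases (4.4) shows that $[U,V]_k>0$ for large $N$. □

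**Theorem 4.4.** *Let $0<r<1$ and $1+2\sqrt r/(1+r)<a<2$. For all large $N$ there are a $C^\infty$ gradient $r$-kernel on $\mathbb R^N$ and a $C^\infty$ strongly convex function $f$ with Lipschitz gradient such that the exact algorithm for $M=\nabla f$ has an attracting orbit of period $N$.*

*Proof.* Take the sequences of Lemma 4.3 and define
$$f_0(x)=\max_{0\le n<N}\Big\{\langle v_n,x-p_n\rangle+\frac\kappa2\|x-p_n\|^2\Big\}.$$
By (4.3), if $\kappa>0$ is small, only the $n$th term is active near $p_n$. Hence $\nabla f_0(p_n)=v_n$.

The function $f_0-\frac\kappa2\|\cdot\|^2$ is a maximum of finitely many affine functions. Convolving it as in Lemma 4.1 gives a smooth convex function with bounded Hessian, unchanged near every $p_n$. Adding back $\frac\kappa2\|\cdot\|^2$ produces $f$, and Lemma 4.1 applies to $M=\nabla f$. □

The last example satisfies the range and monotonicity conditions in the definition of an $(A,\eta)$-accretive mapping [5, 15].

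**Theorem 4.5.** *If $1+r/\tau<a<2$, there are an $(r,\tau)$-kernel $(A,\eta)$ on some $\mathbb R^N$ and a proper lower semicontinuous $f$ with a minimizer such that*

(i) *$M=\partial_\eta f$ is $\eta$-monotone, that is, $\langle v-v',\eta(x,x')\rangle\ge0$ for $v\in M(x)$ and $v'\in M(x')$;*

(ii) *$A+\rho M$ is onto for every $\rho>0$;*

(iii) *the exact algorithm has a periodic orbit with nonzero residuals.*

*Proof.* Choose $r_0\in(0,1)$ with $c:=2\sqrt{r_0}/(1+r_0)=r/\tau$. Lemmas 4.3 and 4.1, applied with $r_0$, give sequences $p_n,w_n,v_n$ and a gradient $r_0$-kernel $B$ with $Bp_n=w_n$.

Let $H=B^{-1}$. Squaring (3.1) for $B$ gives
$$2\Lambda\langle Hx-Hy,x-y\rangle\ge\|Hx-Hy\|^2+c^2\Lambda^2\|x-y\|^2\ge2c\Lambda\|Hx-Hy\|\|x-y\|.$$
Therefore
$$A=I,\qquad \eta(x,y)=\tau\|x-y\|\,\frac{Hx-Hy}{\|Hx-Hy\|},\qquad \eta(x,x)=0$$
define an $(r,\tau)$-kernel.

Let $C=\operatorname{conv}\{p_n\}$, and let $f$ be $0$ on $B(C)$ and $+\infty$ elsewhere. Then $M(x)=N_C(Hx)$, where $N_C$ is the normal cone mapping. Monotonicity of $N_C$ gives (i). The identity $I+\rho M=(B+\rho N_C)H$ and Lemma 2.4 give (ii). By (4.3), $0\ne v_n\in N_C(p_n)=M(w_n)$. Hence, by (4.1), $x_n=w_n+v_n$ is a periodic orbit with residuals $v_n$. □

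Call $a\ge1$ *admissible* for a class of kernels and mappings if the residuals of the exact algorithm tend to zero for every solvable problem in the class, in every Hilbert space and for every $\rho>0$.

**Corollary 4.6.** *The supremum of the admissible parameters equals*

(i) *$1+\sqrt r$ for gradient $r$-kernels and maximal monotone mappings;*

(ii) *$1+2\sqrt r/(1+r)$ for gradient $r$-kernels and subdifferentials of proper lower semicontinuous convex functions;*

(iii) *$1+r/\tau$ for $(r,\tau)$-kernels and $\eta$-subdifferentials.*

*In (i) and (ii), the supremum is unchanged if $M^{-1}$ is required to be Lipschitz continuous at $0$ and linear convergence is demanded.*

*Proof.* Theorems 3.3 and 3.4 cover the smaller parameters. Theorems 4.2, 4.4 and 4.5 exclude the larger parameters below $2$, and the mappings in the first two have Lipschitz inverses. For $a\ge2$, take $A=I$, $\eta(x,y)=\tau(x-y)$, and the indicator function of $\{0\}$ as $f$. Then $v_n=x_n=(1-a)^nx_0$. □

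The solution in Theorem 4.5 is not unique, so in (iii) sharpness is proved for convergence of the residuals, and not under the additional Lipschitz condition. The behavior exactly at a threshold smaller than $2$ is not treated here. For $r=\tau=1$, all three thresholds reduce to the classical value $2$ of [2].
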